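\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=80pt, bottom=90pt, left=70pt, right=70pt]{geometry}

\newtheorem{thm}{\bfseries Theorem}[section]
\newtheorem{lem}[thm]{\bfseries Lemma}
\newtheorem{cor}[thm]{\bfseries Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{\bfseries Remark}
\newtheorem{example}[thm]{\bfseries Example}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dom}{\operatorname{dom}}

\begin{document}
\title{The split-decomposable minimization problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Split-decomposable functions are functions on 0-1 vectors whose convex closure is, up to an affine term, a sum of absolute values of affine functions.
They include cut functions, cross-free convex functions, and sums of two quadratic M-convex functions, and they underlie several tractable classes of valued constraint satisfaction problems (VCSPs).
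In this paper, we consider the problem of minimizing such a function when its decomposition is unknown.
We show that a value oracle suffices for polynomial-time minimization on any product of finite domains, although the decomposition may have exponentially many terms.
The same method minimizes the sum of two quadratic M-convex functions with infinite coefficients, under a natural assumption, without being given the summands.
It also solves separable convex integer minimization with an unknown totally unimodular matrix over a box.
Furthermore, we recognize in polynomial time the finite-valued VCSP instances, of any arity, that have a totally unimodular representation.
\end{abstract}

\section{Introduction}
Let $U\subseteq\{0,1\}^n$ be nonempty, and let $P$ be its convex hull.
The {\it convex closure} $\bar f$ of a function $f$ on $U$ assigns to $\xi\in P$ the minimum of $\sum_u\lambda_uf(u)$ over all convex combinations $\xi=\sum_{u\in U}\lambda_uu$.
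We call $f$ {\it split-decomposable} if
\begin{align}\label{eq:split}
\bar f(\xi)=\ell_0(\xi)+\sum_{k=1}^N c_k\,|a_k\cdot\xi-b_k|\qquad(\xi\in P),
\end{align}
where $\ell_0$ is affine, $c_k>0$, $a_k\in\{0,\pm1\}^n$, and $b_k\in\Z$.
Such functions leave only an affine residue in Hirai's polyhedral split decomposition~\cite{Hirai} (see also~\cite{HJ}), which extends the split decomposition of metrics of Bandelt--Dress~\cite{BD}.
If the terms of~(\ref{eq:split}) are listed, then $f$ is minimized by linear programming.

Our main examples come from valued constraint satisfaction problems (VCSPs).
Consider $r$ variables with disjoint finite domains $D_1,\dots,D_r$ whose union is $[n]:=\{1,\dots,n\}$, and write $x(L):=\sum_{i\in L}x_i$.
The assignments are the points of
\[
U_D:=\{x\in\{0,1\}^n\mid x(D_p)=1\text{ for all }p\in[r]\}.
\]
On $U_D$, allowing real $a_k$ and $b_k$ in~(\ref{eq:split}) gives no further functions (Lemma~\ref{lem:normal}).
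We call a function $f$ on $U_D$ {\it unimodularly representable} if
\begin{align}\label{eq:TU}
f(x)=\ell_0(x)+\sum_{L\in\cL}g_L(x(L))
\end{align}
for real-valued convex functions $g_L$ and a family $\cL\subseteq2^{[n]}$ for which the following matrix is totally unimodular.
Eliminate one coordinate from each $D_p$ by means of $x(D_p)=1$, and take as rows the coefficient vectors of $x(L)$ $(L\in\cL)$ and of $x_i$ $(i\in[n])$.
The choice of eliminated coordinates is irrelevant, since pivoting preserves total unimodularity.
These functions are split-decomposable.
They include the finite-valued cross-free convex instances of Cooper--\v{Z}ivn\'y~\cite{CZ12}, and the finite-valued binary instances that are submodular for some orders of the domains~\cite{Schlesinger}.

In this paper, we study the {\it split-decomposable minimization problem (SDMP)}.
\begin{description}
\item[Given:] A set $U$ and a value oracle for a split-decomposable function $f:U\to\Q$. No term of~(\ref{eq:split}) is given.
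\item[Problem:] Find a minimizer of $f$.
\end{description}
In the oracle setting, ``polynomial time'' means time polynomial in $n$ and in the maximum encoding length $\beta$ of a value of $f$.
In particular, the time may not depend on $N$, which can be exponential in $n$.

The problem originates in discrete convex analysis~\cite{Murota}.
Iwamasa~\cite{Iwamasa} determined which functions
\begin{align}\label{eq:quad}
f(x)=\begin{cases}
\displaystyle\sum_{i}q_ix_i+\sum_{i<j}q_{ij}x_ix_j&\text{if }x([n])=r,\\
+\infty&\text{otherwise}
\end{cases}
\end{align}
on $\{0,1\}^n$ are M-convex, that is, negatives of valuated matroids.
Here $2\le r\le n-2$, $q_i\in\R$, $q_{ij}\in\R\cup\{+\infty\}$, and $0\cdot(+\infty)=0$.
His characterization assumes the following condition on $\dom f:=\{x\mid f(x)<+\infty\}$, without which testing M-convexity is co-NP-complete.
\begin{description}
\item[Condition A:] Every $i\in[n]$ lies in the support of some point of $\dom f$.
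\end{description}
His motivation was that sums of two such M-convex functions should form a tractable class of binary VCSPs, going beyond the joint winner property~\cite{CZ11,IMZ}.
The obstacle is that algorithms for M-convex intersection need the two summands, whereas an instance shows only their sum.
Hirai--Iwamasa--Murota--\v{Z}ivn\'y~\cite{HIMZ} removed this obstacle for instances that are binary and finite-valued, by finding the summands in $O(n^4)$ time.
As they point out, finiteness excludes even weighted bipartite matching.
For higher arity, the algorithm of~\cite{CZ12} requires a cross-free representation as part of the input.

Our main result is that no representation is needed, whatever the arity.
\begin{thm}\label{thm:main}
{\rm SDMP} is solvable in polynomial time for $U=U_D$, and more generally when $U$ is the base family of a matroid given by an independence oracle.
For $U=U_D$, whether $x$ is a minimizer is determined by the values of $f$ at the assignments that differ from $x$ in at most $16$ variables.
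\end{thm}
The second statement does not say that local minimizers are global.
For example, the function $r\sum_{p<r}|t_p-t_{p+1}|-\sum_pt_p$ on $\{0,1\}^r$ can be improved at $t=0$ only by changing all variables.
The point is that the nearby values reveal every hyperplane of~(\ref{eq:split}) that passes through $x$.
We prove this by showing that these hyperplanes fall into polynomially many families of bounded Natarajan dimension, and that such a family can be recovered from its low-order marginals.

The method also establishes the tractability of the class proposed in~\cite{Iwamasa}, with infinite coefficients allowed in both summands.
\begin{thm}\label{thm:M2}
Let $f_1,f_2$ be M-convex functions of the form~{\rm(\ref{eq:quad})}, with the same $r$, that satisfy {\rm Condition A}.
Let $f$ be obtained by adding their coefficients.
Given only $r$ and the (rational or infinite) coefficients of $f$, we can find a minimizer of $f$, or decide that $\dom f=\emptyset$, in polynomial time.
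\end{thm}

Another consequence is that the theorem of Hochbaum--Shanthikumar~\cite{HS} on separable convex minimization remains true over a box when the matrix is hidden.
\begin{cor}\label{cor:box}
Let $F(z)=\sum_kg_k(a_k\cdot z)$, where the $g_k$ are unknown convex functions and the $a_k$ are the rows of an unknown totally unimodular matrix.
Given a rational value oracle for $F$ on $\{0,1,\dots,M\}^n$, we can minimize $F$ on this box in time polynomial in $n$, $\beta$, and $\log M$.
\end{cor}

These three statements assume that the input belongs to the class in question.
For unimodular representability, we can also test membership.
\begin{thm}\label{thm:test}
Given a finite-valued VCSP instance of any arity, with its cost functions listed as tables, we can decide in polynomial time whether it is unimodularly representable, and if so find a representation~{\rm(\ref{eq:TU})}.
A quadratic function of Boolean variables is split-decomposable if and only if it is unimodularly representable.
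\end{thm}
This class properly contains the union of the class of~\cite{HIMZ} and the class of permuted submodular instances of~\cite{Schlesinger}.
Our exponents are large, and we do not improve the running times known for these two subclasses.

Split decomposition was applied to quadratic M-convex functions by Koichi~\cite{Koichi}, and it inspired the representation theorem of~\cite{HIMZ}, which is the closest earlier work.
The general procedure for computing it~\cite[Remark~24]{HJ} runs through all vertices and all splits of the polytope, and hence takes exponential time here.
A related line of research solves matroid intersection from the sum or the minimum of the two rank functions~\cite{BKYY,Oki}.
There the objective is known and the feasible set is hidden, while here the roles are reversed.

Section~\ref{sec:basic} collects basic properties and examples.
Section~\ref{sec:local} reconstructs the hyperplanes through a given point.
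Section~\ref{sec:min} gives the minimization algorithm and proves Theorem~\ref{thm:main} and Corollary~\ref{cor:box}.
Sections~\ref{sec:M2} and~\ref{sec:test} prove Theorems~\ref{thm:M2} and~\ref{thm:test}, respectively.
For standard facts on total unimodularity and matroids, see~\cite{Schrijver86,Schrijver03}.

\section{Basic Properties of Split-Decomposable Functions}\label{sec:basic}
In this section, we restate split-decomposability as an integrality property and give examples.
The facts used here are elementary parts of split theory (cf.~\cite{Hirai,HJ}).

Put $\ell_k(\xi):=c_k(a_k\cdot\xi-b_k)$.
If $\ell_k$ does not change sign on $P$, we absorb $|\ell_k|$ into $\ell_0$.
If two of the $\ell_k$ are proportional on $P$, we merge their terms.
The remaining $\ell_1,\dots,\ell_N$, regarded as functions on $P$ and up to sign, are called the {\it splits} of $f$.
They are uniquely determined by $f$.
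Indeed, their zero sets make up the set where $\bar f$ is not differentiable in the relative interior of $P$, and the two affine pieces of $\bar f$ at a generic zero of $\ell_k$ differ by $\pm2\ell_k$.

\begin{lem}\label{lem:int}
Let $\ell_0,\dots,\ell_N$ be any affine functions, and let $f=\ell_0+\sum_{k\ge1}|\ell_k|$ on $U$.
Then $\bar f=\ell_0+\sum_{k\ge1}|\ell_k|$ on $P$ if and only if the following holds.
\begin{description}
\item[$(*)$] Every $\xi\in P$ is a convex combination of points $u\in U$ such that, for each $k\geq1$, the value $\ell_k(u)$ is zero or has the sign of $\ell_k(\xi)$.
\end{description}
\end{lem}
\begin{proof}
For a convex combination $\xi=\sum_u\lambda_uu$ with positive coefficients, we have $\sum_u\lambda_u|\ell_k(u)|\ge|\ell_k(\xi)|$.
Equality holds if and only if the values $\ell_k(u)$ do not take both signs, which is the condition in $(*)$.
\end{proof}
Property $(*)$ holds whenever the hyperplanes $\ell_k=0$ cut $P$ into polytopes with 0-1 vertices.
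It has the following immediate consequences.
\begin{description}
\item[(P1)] The points $u$ in $(*)$ lie in every face of $P$, and in every hyperplane $\ell_k=0$, that contains $\xi$.
\item[(P2)] No $\ell_k$ with $k\ge1$ is positive at one end of an edge of $P$ and negative at the other.
\item[(P3)] The sum of an affine function and some of the $|\ell_k|$ attains its minimum over any nonempty face of $P$ at a point of $U$.
\end{description}

Two points of $U_D$ are adjacent in $P$ if and only if they differ in one variable.
By (P2), the next lemma applies to every split on $U_D$, even if real $a_k$ and $b_k$ are allowed.
\begin{lem}\label{lem:normal}
Suppose that an affine function $\ell$ takes both signs on $U_D$, but never at two adjacent points.
Then $\ell(u)=c\,(u(L)-b)$ on $U_D$ for some $c>0$, $L\subseteq[n]$, and $b\in\Z$.
\end{lem}
\begin{proof}
By connectivity, $\ell(x)=0$ for some $x\in U_D$.
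Write $\ell(u)=\sum_i\alpha_iu_i$ with $\alpha_i=0$ whenever $x_i=1$.
Then $\alpha_i$ is the value of $\ell$ at the assignment obtained from $x$ by using the value $i$.
Both signs occur among the $\alpha_i$, but not within one domain.
If $\alpha_i>0>\alpha_j$, the assignment obtained by using both $i$ and $j$ is adjacent to a positive point and to a negative point.
Hence $\alpha_i+\alpha_j=0$.
Thus all nonzero $\alpha_i$ have the same absolute value $c$.
Adding $c\,(u(D_p)-1)$ for each domain $D_p$ with a negative coefficient gives the required form.
\end{proof}

On an interval of integers, a convex function of $t$ is an affine function plus a nonnegative combination of the functions $|t-b|$ with $b\in\Z$.
For a totally unimodular matrix, the resulting cells have integer vertices by the Hoffman--Kruskal theorem.
Hence unimodularly representable functions are split-decomposable.
We identify the cube $\{0,1\}^r$ with $U_D$ for $r$ two-element domains; the forms $x(L)$ then become, up to constants, all forms with coefficients in $\{0,\pm1\}$.

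\begin{example}\label{ex}
(1) A cross-free convex instance has the form~(\ref{eq:TU}) with $\cL$ laminar, after complementing some sets.
The incidence matrix of the union of two laminar families, here $\cL$ and $\{D_1,\dots,D_r\}$, is totally unimodular.
Hence the instance is unimodularly representable.
By \cite[Theorem~2.3]{HIMZ}, the class of~\cite{HIMZ} is the case of quadratic $g_L$.

(2) Order each domain, and let $t_{pi}:=x(\{j\in D_p\mid j\ge i\})$.
A binary instance that is submodular for these orders is an affine function plus a nonnegative combination of the $|t_{pi}-t_{qj}|$.
Up to constants and signs, these forms and the $x_i$ are $t$-coordinates or differences of two $t$-coordinates.
Hence the instance is unimodularly representable.

(3) The function $\sum_{i<j}(t_i+t_{i+1}+\dots+t_j)^2$ on $\{0,1\}^r$ is unimodularly representable by an interval matrix.
For $r\ge10$, it belongs to neither (1) nor (2).
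Indeed, its splits have $\binom r2>4r$ directions, which is too many for a laminar family on $2r$ elements.
Moreover, no switching of variables makes all its quadratic coefficients nonpositive.

(4) Let $f$ on $\{0,1\}^r$, $r\ge3$, be zero at the points of odd weight and positive at those of even weight.
Then $f(t)=\sum_{v\text{ even}}f(v)\max\{0,1-\|t-v\|_1\}$.
The corresponding hyperplanes cut the cube into corner simplices and the convex hull of the odd points.
Thus $f$ is split-decomposable and has $2^{r-1}$ splits.
\end{example}

\section{Local Reconstruction of Splits}\label{sec:local}
In this section, we compute all splits that vanish at a given point.
To cover Theorems~\ref{thm:main} and~\ref{thm:M2} together, we fix a constant $\rho$ and assume the following.
\begin{description}
\item[Condition E:] Linear functions can be minimized over $U$ in polynomial time.
Moreover, we know a set $T\subseteq[n]$ such that the $a_k$ in~(\ref{eq:split}) vanish outside $T$, and the two ends of any edge of $P$ differ in at most $\rho$ coordinates in $T$.
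\end{description}
For the base family of a matroid, and in particular for $U_D$, this holds with $T=[n]$ and $\rho=2$.
We use the equivalence of optimization and separation~\cite{GLS} freely.
In particular, for a face of $P$ obtained by fixing coordinates, we can find an affine basis consisting of vertices, and we can minimize an explicit sum of the form~(\ref{eq:split}) over the face.

Fix $x\in U$, and define the {\it tangent function} of $f$ at $x$ by
\[
f_x:=\ell_0+\sum_{k\ge1:\ \ell_k(x)\ne0}\operatorname{sgn}(\ell_k(x))\,\ell_k+\sum_{k\ge1:\ \ell_k(x)=0}|\ell_k|.
\]
Clearly $f_x\le\bar f$ on $P$.
If $\ell_k(x)\ne0$, then $|a_k\cdot x-b_k|\ge1$, whereas $|a_k\cdot(\xi-x)|\le n$ for $\xi\in P$.
Therefore
\begin{align}\label{eq:tangent}
\bar f\Bigl(x+\frac{\xi-x}{n}\Bigr)=f(x)+\frac{f_x(\xi)-f(x)}{n}\qquad(\xi\in P).
\end{align}

\begin{thm}\label{thm:local}
Under {\rm Condition E}, only polynomially many splits vanish at $x$.
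These splits and the function $f_x$ can be computed in polynomial time.
For $U=U_D$, the computation queries only assignments that differ from $x$ in at most $16$ variables.
\end{thm}

We first encode the splits as words.
For each vector in $\{0,1\}^T$ at Hamming distance between $1$ and $\rho$ from $x|_T$, choose one point of $U$ with this restriction, if there is one.
Let $\cN$ be the set of chosen points; it has at most $(n+1)^\rho$ elements.
The edges at $x$ generate the cone of $P-x$, and splits depend only on the coordinates in $T$.
Hence a split vanishing at $x$ is determined by its values on $\cN$, and it takes both signs on $\cN$.

Fix $y,z\in\cN$, and let $K$ be the set of $k\ge1$ with $\ell_k(x)=0$ and $\ell_k(y)\ell_k(z)<0$.
For $k\in K$, choose the sign of $(a_k,b_k)$ so that $\ell_k(z)>0$, and put
\[
w_k:=\ell_k(z),\qquad h_k(\xi):=\frac{\ell_k(\xi)}{w_k}=\frac{a_k\cdot(\xi-x)}{a_k\cdot(z-x)}.
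\]
The words $(h_k(u))_{u\in\cN}$ $(k\in K)$ are distinct, and their letters lie in the alphabet $\Gamma:=\{i/j\mid i,j\in\Z,\ |i|\le\rho,\ 1\le j\le\rho\}$.
For $U_D$, the set $\cN$ consists of the neighbors of $x$, and Lemma~\ref{lem:normal} allows us to take $\Gamma=\{0,\pm1\}$.
Let $W\subseteq\Gamma^{\cN}$ be the set of these words, and let $\mu$ be the measure that gives mass $w_k$ to the word of $k$.
For $J\subseteq\cN$, denote by $W_J$ the projection of $W$ to $\Gamma^J$, and by $\mu_J$ the marginal of $\mu$.
Since all masses are positive, $W_J$ is the support of $\mu_J$.

For $I\subseteq T$, let $\Phi(I):=\{\xi\in P\mid\xi_i=x_i\text{ for }i\in T\setminus I\}$, which is a face of $P$.
For $u\in\cN$, let $I(u):=\{i\in T\mid u_i\ne x_i\}$.

\begin{lem}\label{lem:marginal}
Suppose that $|I|$ and $|J|$ are bounded by a constant.
\begin{description}
\item[(i)] We can evaluate $\bar f$ at any rational point of $\Phi(I)$ in polynomial time, querying $f$ only on $\Phi(I)$.
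\item[(ii)] We can compute $\mu_J$ in polynomial time, querying $f$ only on $\Phi(I)$ for $I=\bigcup_{u\in J\cup\{y,z\}}I(u)$.
\end{description}
\end{lem}
\begin{proof}
Put $\Phi:=\Phi(I)$.

(i) Partition $U\cap\Phi$ according to the coordinates in $I$.
Each of the at most $2^{|I|}$ classes is the vertex set of a face, and $f$ is affine on it because all coordinates in $T$ are fixed.
We find this affine function by querying an affine basis.
Then we can optimize linear functions over the convex hull of $\{(u,f(u))\mid u\in U\cap\Phi\}$, and hence also over its intersection with a vertical line.
Since $\Phi$ is a face, this evaluates $\bar f$.

(ii) Let $\mathcal H$ be the list of the functions $a\cdot(\xi-x)-b$, where $a\in\{0,\pm1\}^n$ vanishes outside $I$ and $b$ is an integer with $|b|\le|I|$.
This list has constant size.
Every split with a zero in $\Phi$ is, on $\Phi$, a multiple of a member of $\mathcal H$.

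Take $\eta\in\mathcal H$ with $\eta(x)=0$ and $\eta(y)<0<\eta(z)$.
Move the barycenter of an affine basis of $\Phi$ toward $y$ or $z$ until $\eta=0$.
Then perturb it within this hyperplane, so that it leaves the zero sets of those members of $\mathcal H$ that are not multiples of $\eta$ on $\Phi$.
This gives a point $\xi$ in the relative interior of $\Phi$.
Choose $\varepsilon>0$ so that the points $\xi\pm\varepsilon(z-x)$ lie in $\Phi$ and those members keep their signs.
As $\mathcal H$ has constant size, all this takes polynomial time.
Only the splits that are nonzero multiples of $\eta$ on $\Phi$ contribute to the second difference at $\xi$, and they belong to $K$.
Hence
\[
\bar f(\xi+\varepsilon(z-x))+\bar f(\xi-\varepsilon(z-x))-2\bar f(\xi)
=2\varepsilon\sum_{k\in K:\ h_k=\eta/\eta(z)\text{ on }\Phi}w_k.
\]
By (i), we obtain the total mass of each possible restriction $h_k|_\Phi$.
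Since $J\subseteq\Phi$, this gives $\mu_J$.
\end{proof}

We next show that $W$ cannot contain all combinations of choices on many coordinates.
The reason is that the corresponding hyperplanes would force a large ratio between two small integers.

\begin{lem}\label{lem:ratio}
Let $m\ge4$, and let $\Phi$ be a face of $P$ containing $x,y,z$ and points $u_1,\dots,u_m$.
Suppose that affine functions $\gamma_0,\dots,\gamma_m$ vanish at $x$ and satisfy the following.
\begin{description}
\item[(a)] For each $\tau\subseteq[m]$, the function $\gamma_0+\sum_{l\in\tau}\gamma_l$ is, on $\Phi$, a positive multiple of some $\ell_k$ with $k\in K$.
\item[(b)] For each $l\in[m]$, the function $\gamma_l$ is positive at $u_l$, and vanishes at $y$, $z$, and $u_{l'}$ for $l'\ne l$.
\end{description}
Then some $u\in U\cap\Phi$ satisfies $\gamma_1(u)=(m-2)\gamma_2(u)>0$.
\end{lem}
\begin{proof}
By (a) for $\tau=\emptyset$, we have $\gamma_0(y)<0<\gamma_0(z)$.
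Let $\varepsilon>0$ be small.
By (b), we can add to $x$ a nonnegative combination of the $u_l-x$, and then a nonnegative multiple of $y-x$ or $z-x$, to obtain $\xi\in\Phi$ with
\[
\gamma_2(\xi)=\dots=\gamma_m(\xi)=\varepsilon,\qquad\gamma_1(\xi)=-\gamma_0(\xi)=(m-2)\varepsilon.
\]
The functions in (a) vanish at $\xi$ for $\tau=\{1\}$ and for $\tau=[m]\setminus\{1,l\}$, $2\le l\le m$.
By (P1), $\xi$ is a convex combination of points $u\in U\cap\Phi$ at which these $m$ functions vanish.
Subtracting the equations from one another gives $\gamma_2(u)=\dots=\gamma_m(u)$ and $\gamma_1(u)=(m-2)\gamma_2(u)$.
Since $\gamma_2(\xi)>0$, one of these points has $\gamma_2(u)>0$.
\end{proof}

Following Natarajan~\cite{Natarajan}, we say that $W$ {\it shatters} distinct coordinates $u_1,\dots,u_t\in\cN$ if its projection to them contains $\prod_{j=1}^t\{\alpha_j,\alpha_j'\}$ for some letters $\alpha_j<\alpha'_j$.

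\begin{lem}\label{lem:shatter}
There is $t$, depending only on $\rho$, such that $W$ shatters no $t$ coordinates.
For $U=U_D$, we can take $t=4$.
\end{lem}
\begin{proof}
Suppose that $W$ shatters $u_1,\dots,u_t$ with letters $\alpha_j<\alpha_j'$.
Put $I_j:=I(u_j)$ and $I_0:=I(y)\cup I(z)$.

(Case 1: $U=U_D$ and $t=4$).
All words have the letter $-1$ at $y$ and $1$ at $z$, so the six points $y,z,u_1,\dots,u_4$ are distinct.
Each such point $v$ uses one value that $x$ does not use; let $d_v(\xi)$ be the corresponding coordinate of $\xi$.
On $\Phi:=\Phi(I_0\cup\dots\cup I_4)$, we have $\xi-x=\sum_vd_v(\xi)(v-x)$.
Hence Lemma~\ref{lem:ratio} applies to
\[
\gamma_0:=d_z-d_y+\sum_{l=1}^4\alpha_ld_{u_l},\qquad\gamma_l:=(\alpha_l'-\alpha_l)\,d_{u_l}\quad(l\in[4]).
\]
We may assume $\alpha_1'-\alpha_1\le\alpha_2'-\alpha_2$.
Then $\gamma_1(u)=2\gamma_2(u)>0$ is impossible at a 0-1 point $u$, a contradiction.

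(Case 2: general $U$).
We use Ramsey's theorem to obtain a product structure as in Case~1.
For $\sigma\subseteq[t]$, choose $k\in K$ with $h_k(u_j)=\alpha'_j$ for $j\in\sigma$ and $h_k(u_j)=\alpha_j$ for $j\notin\sigma$, and put $a^\sigma:=a_k$.
Let $m:=2\rho+3$.
Color each subset $R=\{j_1<\dots<j_{m+1}\}$ of $[t]$ by the array of restrictions
\[
a^{R\setminus\{j_p\}}\big|_{I_{j_q}}\quad(p,q\in[m+1])\qquad\text{and}\qquad a^{R\setminus\{j_{m+1}\}}\big|_{I_0},
\]
each read as a string over $\{0,\pm1\}$ in increasing order of coordinates.
The number of colors is bounded in terms of $\rho$.
Hence, if $t$ is large, there are $2m+1$ indices all of whose $(m+1)$-subsets have the same color.
Rename them $1,\dots,2m+1$, preserving their order.

Let $\sigma$ be an $m$-subset of $[2m]$.
For fixed $j\in[2m]$, the restriction $a^\sigma|_{I_j}$ depends only on whether $j\in\sigma$ and on the number of elements of $\sigma$ smaller than $j$.
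To see this, take $R=\sigma\cup\{j\}$ if $j\notin\sigma$, and $R=\sigma\cup\{2m+1\}$ if $j\in\sigma$.
The latter choice also shows that $a^\sigma|_{I_0}$ does not depend on $\sigma$.

For $\tau\subseteq[m]$, put $\sigma(\tau):=\{2l-1\mid l\in\tau\}\cup\{2l\mid l\in[m]\setminus\tau\}$.
This set always has $l-1$ elements smaller than $2l-1$.
Thus $a^{\sigma(\tau)}|_{I_{2l-1}}$ depends only on whether $l\in\tau$.
Put $I:=I_0\cup I_1\cup I_3\cup\dots\cup I_{2m-1}$.
Let $e_l$ be the vector equal to $a^{\sigma(\{l\})}-a^{\sigma(\emptyset)}$ on $I$ and to zero elsewhere.
Then $e_l$ vanishes on $I_0$ and on $I_{2l'-1}$ for $l'\ne l$, and
\[
a^{\sigma(\tau)}=a^{\sigma(\emptyset)}+\sum_{l\in\tau}e_l\qquad\text{on }I.
\]
Define $\gamma_0(\xi):=a^{\sigma(\emptyset)}\cdot(\xi-x)$ and $\gamma_l(\xi):=e_l\cdot(\xi-x)$.
We have $\gamma_l(u_{2l-1})=(\alpha'_{2l-1}-\alpha_{2l-1})\gamma_0(z)>0$.
Hence Lemma~\ref{lem:ratio} applies to $\Phi(I)$ and the points $u_1,u_3,\dots,u_{2m-1}$.
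It gives $u\in U$ with $\gamma_1(u)=(2\rho+1)\gamma_2(u)>0$.
However, $\gamma_2(u)$ is an integer, and $|\gamma_1(u)|\le2\rho$ because $e_1$ has at most $\rho$ nonzero entries, each of absolute value at most $2$.
This is a contradiction.
\end{proof}

We use the following generalization of Sauer's lemma~\cite{HL} (see also~\cite{Natarajan}): a subset of $\Gamma^m$ that shatters no $t$ coordinates has at most $\sum_{i<t}\binom mi\binom{|\Gamma|}2^i$ elements.
This bound is a polynomial in $m$.
By Lemma~\ref{lem:shatter}, there is therefore a constant $s$, depending only on $\rho$, such that
\begin{align}\label{eq:small}
|W_J|<2^{|J|}\qquad\text{for all }J\subseteq\cN\text{ with }|J|>s.
\end{align}
For $U_D$ we can take $s=13$, since $1+3m+9\binom m2+27\binom m3<2^m$ for $m\ge14$.

The next lemma extends words one coordinate at a time.
This scheme is familiar from the split algorithm of~\cite{BD} and from population recovery~\cite{DRWY}.
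\begin{lem}\label{lem:recover}
We have $|W|\le(|\cN||\Gamma|+1)^s$.
Moreover, $\mu$ can be computed in polynomial time from the marginals $\mu_J$ with $|J|\le s+1$.
\end{lem}
\begin{proof}
Let $M\subseteq\cN$.
We claim that a signed measure $\nu$ on $W_M$ is zero if all its marginals on at most $s$ coordinates are zero.
Otherwise, take a minimal $J\subseteq M$ with $\nu_J\ne0$; then $|J|>s$.
By minimality, for each word in the support of $\nu_J$ and each $j\in J$, the support contains another word that differs from it exactly at $j$.
A nonempty set of words with this property has at least $2^{|J|}$ elements.
This follows by induction, since at least two letters occur at any given coordinate, and fixing either of them preserves the property on the other coordinates.
The support of $\nu_J$ lies in $W_J$, so this contradicts~(\ref{eq:small}).

By the claim, the linear map from signed measures on $W_M$ to their marginals on at most $s$ coordinates is injective.
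Its target has dimension at most $(|\cN||\Gamma|+1)^s$, which bounds $|W_M|$.

Suppose that we know $\mu_M$, and hence $W_M$.
Take $j\in\cN\setminus M$ and $\alpha\in\Gamma$.
The measure $v\mapsto\mu_{M\cup\{j\}}(v,\alpha)$ is supported on $W_M$, and its marginals on at most $s$ coordinates are given.
Thus we find it by solving a linear system of polynomial size with a 0-1 matrix.
Doing this for every $\alpha$ gives $\mu_{M\cup\{j\}}$.
Starting from $M=\emptyset$, we obtain $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
For each pair $y,z\in\cN$, Lemmas~\ref{lem:marginal} and~\ref{lem:recover} give $\mu$, and hence the values on $\cN$ of every $\ell_k$ with $k\in K$.
We recover $\ell_k$ on $P$ by solving a linear system for a coefficient vector that vanishes outside $T$.
Every split vanishing at $x$ occurs for some pair, and we discard repetitions.

The function $f_x-\sum_{k\ge1:\,\ell_k(x)=0}|\ell_k|$ is affine.
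By~(\ref{eq:tangent}) and Lemma~\ref{lem:marginal}~(i), we can evaluate it on the faces $\Phi(I)$ with $|I|\le\rho$.
These faces contain all edges at $x$, and so they affinely span $P$.
This determines $f_x$.

For $U_D$, each face used is generated by at most $2+(s+1)=16$ neighbors of $x$.
\end{proof}

\section{Minimizing Split-Decomposable Functions in Polynomial Time}\label{sec:min}
In this section, we turn Theorem~\ref{thm:local} into a descent algorithm under Condition~E.

\subsection{Algorithm}
A minimizer of $f_x$ need not improve $f$, because unknown hyperplanes may separate it from $x$.
We avoid this by changing an inclusion-minimal set of coordinates.
Note that $\|\xi-x\|_1$ is an affine function of $\xi\in[0,1]^n$.
\begin{description}
\item[Algorithm I (for SDMP).]
\item[Step 1:] Choose any $x\in U$.
\item[Step 2:] Compute $f_x$ and $\Delta:=f(x)-\min_Pf_x$. If $\Delta=0$, output $x$ and stop.
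\item[Step 3:] Put $g(\xi):=f_x(\xi)-f(x)+\frac{\Delta}{2n}\|\xi-x\|_1$ and $Q:=P$.
For $i=1,\dots,n$, if $g$ takes a negative value on the face $\{\xi\in Q\mid\xi_i=x_i\}$, replace $Q$ by this face and mark $i$.
\item[Step 4:] Flip all unmarked coordinates of $x$, and return to Step~2.\qed
\end{description}

\begin{thm}\label{thm:algo}
Under {\rm Condition E}, Algorithm~{\rm I} finds a minimizer of $f$ in polynomial time.
\end{thm}
\begin{proof}
Since $f_x\le f$ on $U$, we have $\Delta\ge f(x)-\min f$.
Thus $x$ is a minimizer if $\Delta=0$.

Suppose that $\Delta>0$, and let $x'$ be the vector produced in Step~4.
Initially $\min_Qg\le-\Delta/2$, so $g$ takes a negative value on the final face $Q$.
By (P3), $g(u)<0$ for some $u\in U\cap Q$.
Any such $u$ differs from $x$ in every unmarked coordinate, since otherwise that coordinate would have been marked.
Hence $x'$ is the unique point of $U\cap Q$ at which $g$ is negative.

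The point $\xi:=x+(x'-x)/n$ lies in $Q$, and~(\ref{eq:tangent}) gives
\[
\bar f(\xi)-f(x)+\frac{\Delta}{2n}\|\xi-x\|_1=\frac{g(x')}{n}<0.
\]
Take a convex combination attaining $\bar f(\xi)$.
Its points lie in $Q$, and one of them, say $u$, satisfies $f(u)-f(x)+\frac{\Delta}{2n}\|u-x\|_1<0$.
Then $g(u)<0$, and so $u=x'$.
Therefore $f(x')<f(x)-\Delta/(2n)$.

Thus each iteration multiplies $f(x)-\min f$ by at most $1-1/(2n)$.
This difference is at most $2^{\beta+1}$, and it is at least $2^{-2\beta}$ unless it is zero.
Hence there are $O(n\beta)$ iterations.
Each consists of one application of Theorem~\ref{thm:local} and $n+1$ linear programs.
\end{proof}
The proof shows that $x$ is a minimizer if and only if $\Delta=0$, and $\Delta$ depends only on $f_x$.
Thus Theorem~\ref{thm:main} follows from Theorems~\ref{thm:local} and~\ref{thm:algo}.

\begin{remark}
Two natural weakenings of split-decomposability do not suffice.
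Let $f$ on $\{0,1\}^n$ be $0$ at an unknown point $v$ and $1$ elsewhere, so that minimization needs exponentially many queries.
Its convex closure $\max_i|\xi_i-v_i|$ is affine on each cell of a hyperplane arrangement with 0-1 vertices.
Hence it matters that the closure is a {\it sum} of split terms.
Moreover, $f(x)=\min_{t\in\{0,1\}}\bigl(t+\sum_i\max\{0,|x_i-v_i|-t\}\bigr)$, and the function inside the minimum is unimodularly representable.
Hence we cannot allow even one hidden variable.
\end{remark}

\subsection{Proof of Corollary~\ref{cor:box}}
We combine Theorem~\ref{thm:main} with a standard greedy augmentation (cf.~\cite{HOW}).
Let $A$ be the unknown matrix, $z$ a point of the box, and $\alpha\le M$ a power of two.
Consider $F(z+\alpha(x-x'))$ as a function of 0-1 vectors $x$ and $x'$, omitting $x_i$ if $z_i+\alpha>M$ and $x_i'$ if $z_i-\alpha<0$.
It is unimodularly representable, since $(A\ \ {-A})$ is totally unimodular.
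Hence we can find the best point of the box of the form $z+\alpha d$ with $d\in\{0,\pm1\}^n$.
We move to the best such point over all $\alpha$, and stop when there is no improvement.

Let $z^*$ be a minimizer.
Conformal circuit decomposition for totally unimodular matrices gives $z^*-z=\sum_{i=1}^m\alpha_id_i$ with $m\le n$, positive integers $\alpha_i$, and $d_i\in\{0,\pm1\}^n$.
Here every nonzero entry of $(d_i,Ad_i)$ has the sign of the corresponding entry of $(z^*-z,A(z^*-z))$.
By the convexity of the $g_k$,
\[
\sum_i\bigl(F(z+\alpha_id_i)-F(z)\bigr)\le F(z^*)-F(z).
\]
Thus one step $\alpha_id_i$ removes at least a fraction $1/n$ of the gap $F(z)-F(z^*)$.
By convexity, rounding $\alpha_i$ down to a power of two retains at least half of this gain.
Hence $O(n\beta)$ moves suffice.\qed

\section{Sums of Two Quadratic M-Convex Functions}\label{sec:M2}
In this section, we prove Theorem~\ref{thm:M2}.
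The feasible points now form a family of bipartite matchings, and adjacent matchings may differ along long alternating paths.
This is why Condition~E counts only the coordinates in $T$.

For a function $g$ of the form~(\ref{eq:quad}), let $G_g$ be the graph on $[n]$ whose edges are the pairs $\{i,j\}$ with $q_{ij}=+\infty$.
\begin{thm}[{\cite[Lemma~2.2, Theorem~3.1, and Section~4.2]{Iwamasa}}]\label{thm:Iwamasa}
Let $g$ be an M-convex function of the form~{\rm(\ref{eq:quad})} satisfying {\rm Condition A}.
Then all components of $G_g$ are complete, and at least one of the following holds.
\begin{description}
\item[(i)] $g$ is affine on $\dom g$.
\item[(ii)] There are $\pi\in\R^n$, a laminar family $\cL\ni[n]$, and values $c_L\in\R\cup\{+\infty\}$ with $c_L>c_{L'}$ for $L\subsetneq L'$, such that $q_{ij}=\pi_i+\pi_j+c_{L(i,j)}$ for all $i\ne j$.
Here $L(i,j)$ is the smallest member of $\cL$ containing $i$ and $j$.
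\end{description}
\end{thm}
In case (ii), every $L$ with $c_L<+\infty$ is a union of components of $G_g$.
Indeed, if $i\in L$ and $q_{ij}=+\infty$, then $L(i,j)$ cannot contain $L$, and so it is contained in $L$.
Let $L^+$ denote the parent of $L$ in $\cL$.
On $\dom g$, the function $g$ is an affine function plus $\sum_L(c_L-c_{L^+})\binom{x(L)}2$, where $L\ne[n]$ ranges over the members with $c_L<+\infty$.

Thus, for $t=1,2$, there is a laminar family $\cL_t$, consisting of unions of components of $G_{f_t}$, such that $f_t$ is an affine function plus a positive combination of the $x(L)^2$ $(L\in\cL_t)$ on $\dom f_t$.
In case (i), this family is empty.

We know neither $\cL_t$ nor $G_{f_t}$, but only $G_f=G_{f_1}\cup G_{f_2}$.
For a vertex $v$ of a multigraph, let $\delta(v)$ be its {\it star}, the set of edges incident to $v$.
\begin{lem}\label{lem:root}
From $G_f$, we can construct in polynomial time a bipartite multigraph $H$ with edge set $[n]$ and line graph $G_f$, such that every component of $G_{f_1}$ or $G_{f_2}$ is a disjoint union of stars of $H$.
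\end{lem}
\begin{proof}
Let $H_0$ be the bipartite multigraph whose two sides are the components of $G_{f_1}$ and those of $G_{f_2}$, and in which the edge $i$ joins the two components containing $i$.
Its line graph is $G_f$.
Since $H_0$ is bipartite, every maximal clique of $G_f$ is a star of $H_0$.
For each maximal clique, select one vertex of $H_0$ having it as its star.
If $v$ is not selected, then $\delta(v)\subseteq\delta(v')$ for a selected vertex $v'$, which is therefore the only neighbor of $v$.
Replace every unselected vertex by leaves, one for each incident edge.
This does not change the line graph, and the resulting multigraph $H$ has the required properties.

The multigraph $H$ is determined by $G_f$.
Namely, each $i$ lies in one or two maximal cliques, and the edge $i$ joins these two cliques, or joins the only one to a new leaf.
There are at most $2n$ maximal cliques, so they can be listed in polynomial time~\cite{TIAS}.
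\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:M2}]
Let $V$ be the vertex set of $H$.
The set $\dom f$ consists of the matchings of size $r$ in $H$, so we can test whether it is empty.
Suppose that it is not, and put
\[
U:=\{(x,y)\in\{0,1\}^n\times\{0,1\}^V\mid x\in\dom f,\ y_v=x(\delta(v))\text{ for }v\in V\}.
\]
Regard $f$ as a function on $U$, and let $T$ be the set of $y$-coordinates.

By Lemma~\ref{lem:root}, each $x(L)$ with $L\in\cL_1\cup\cL_2$ is a sum of distinct $y$-coordinates.
Hence $f$ is an affine function plus a positive combination of the terms $|x(L)-b|$ with $b\in\Z$, and these terms have 0-1 coefficient vectors that vanish outside $T$.
For each $t$, the members of $\cL_t$, the components of $G_{f_t}$, and the set $[n]$ form a laminar family.
The incidence matrix of the union of these two families is totally unimodular.
Therefore the polytope
\[
\{x\ge0\mid x([n])=r,\ x(C)\le1\text{ for each component }C\text{ of }G_{f_1}\text{ or }G_{f_2}\}
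\]
is the convex hull of $\dom f$, and the hyperplanes $x(L)=b$ cut it into polytopes with 0-1 vertices.
By Lemma~\ref{lem:int}, $f$ is split-decomposable on $U$.

It remains to verify the rest of Condition~E.
Linear minimization over $U$ is a minimum cost flow problem.
Consider two adjacent vertices of the convex hull of $U$.
The symmetric difference of the two matchings consists of alternating paths and cycles.
Each of them changes the cardinality by $0$ or $\pm1$, and the total change is zero.
If there were three or more, a nonempty proper subcollection would have total change zero.
Switching it in both matchings would give two other points of $U$ with the same midpoint, contradicting adjacency.
Hence there are at most two, and at most four $y$-coordinates differ.
Thus Theorem~\ref{thm:algo} applies with $\rho=4$.
\end{proof}

\begin{remark}
The proof uses only that $f=f_1+f_2$ as functions and that $G_f=G_{f_1}\cup G_{f_2}$.
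Ramsey's theorem is not needed in this application.
The supports in $V$ of the forms $x(L)$ make up a laminar family, which has at most $2|I|$ nonempty traces on a set $I$.
Hence $|W_J|\le8(|J|+2)$, and~(\ref{eq:small}) holds with $s=6$.
\end{remark}

\section{Testing Unimodular Representability}\label{sec:test}
In this section, we prove the two statements of Theorem~\ref{thm:test} in turn.

\subsection{Algorithm}
Let $f$ on $U_D$ be given as a sum of tables.
We first show how to check a proposed representation.
\begin{lem}\label{lem:equal}
Let $g$ be an explicit sum of an affine function and terms $c\,|x(L)-b|$.
In polynomial time, we can either confirm that $f=g$ on $U_D$ or find $y\in U_D$ with $f(y)\ne g(y)$.
\end{lem}
\begin{proof}
Fix some of the variables, and choose the others uniformly and independently.
The function $(f-g)^2$ is a sum of polynomially many products of two factors, each a table or a function of one count $x(L)$.
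We compute the expectation of such a product by enumerating table entries and by dynamic programming on at most two counts.
The expectation of $(f-g)^2$ is zero if and only if $f=g$ on all completions.
If it is positive, we fix the variables one by one while keeping it positive.
\end{proof}

\begin{description}
\item[Algorithm II (for testing unimodular representability).]
\item[Step 1:] Choose $x\in U_D$. Compute the splits vanishing at $x$, and put $g:=f_x$.
\item[Step 2:] If $f=g$ on $U_D$, go to Step~4. Otherwise find $y$ with $f(y)\ne g(y)$.
\item[Step 3:] Walk from $x$ to $y$, changing one variable at a time, and compute the splits vanishing at each visited point.
For each split $\ell$ not found before, choose its sign so that $\ell(x)<0$, and add $\ell+|\ell|$ to $g$.
Return to Step~2.
\item[Step 4:] Write each split found as $c\,(x(L)-b)$, and let $\cL$ be the family of these sets $L$.
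If the matrix of $\cL$ is totally unimodular, output ``yes'' and $g$. Otherwise output ``no.''\qed
\end{description}

Suppose that $f$ is unimodularly representable.
By the uniqueness of splits, the coefficient vector of each split is a multiple of a row of the unknown matrix.
A totally unimodular matrix with at most $n$ columns has at most $n(n+1)/2$ distinct nonzero rows up to sign~\cite{Heller}, and each row gives fewer than $r$ splits.
Hence $N\le rn^2$.

Throughout the algorithm, $f-g$ is the sum of $\ell+|\ell|$ over the splits not yet found, with signs chosen so that $\ell(x)<0$.
If $f(y)\ne g(y)$, one of these splits is positive at $y$.
By (P2), it vanishes at a point visited in Step~3.
Thus Step~4 is reached after at most $N$ rounds.
The rows tested there have entries in $\{0,\pm1\}$, so they are rows of the unknown matrix up to sign.
Hence the answer is ``yes.''
Total unimodularity can be tested in polynomial time by Seymour's decomposition~\cite{Seymour} (see~\cite{Schrijver86}), so the whole run has a polynomial time bound.

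On an arbitrary input, we also answer ``no'' if this time bound is exceeded, if a subroutine fails, or if a computed split is not of the form $c\,(x(L)-b)$.
An answer ``yes'' is always correct, because both the identity $f=g$ and total unimodularity have been checked.
This proves the first statement of Theorem~\ref{thm:test}.

\subsection{Characterization of Quadratic Split-Decomposability}
Quadratic M-convex functions are described by trees.
The following theorem, which gives the second statement of Theorem~\ref{thm:test}, describes quadratic split-decomposable functions by regular matroids.

\begin{thm}\label{thm:quadratic}
A real-valued quadratic function $f$ on $\{0,1\}^n$ is split-decomposable if and only if it is an affine function plus $\sum_kc_k(a_k\cdot x)^2$, where $c_k>0$ and the $a_k$ are the rows of a totally unimodular matrix.
\end{thm}
\begin{proof}
The if part was shown in Section~\ref{sec:basic}.

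(only-if part).
For $a\in\{0,\pm1\}^n$, call an integer $b$ {\it admissible} if it lies strictly between the minimum and the maximum of $a\cdot x$ on the cube.
For admissible $b$, let $c(a,b)\ge0$ be the coefficient of $|a\cdot x-b|$ in the split decomposition of $f$.
We show by induction on $n$ that $c(a,b)$ does not depend on $b$.

Write $a=(a',a_n)$, and let $m$ be the number of nonzero entries of $a'$.
If $m\le1$, there is at most one admissible $b$.
Suppose that $m\ge2$.
After complementing variables, $t:=a'\cdot(x_1,\dots,x_{n-1})$ ranges over $\{0,\dots,m\}$.
Let $c_0(b)$ $(1\le b<m)$ be the coefficient of $|t-b|$.
Let $c_+(b)$ and $c_-(b)$ $(1\le b\le m)$ be the coefficients of $|t+x_n-b|$ and $|t+1-x_n-b|$, respectively.

The restrictions of $f$ to $x_n=0$ and to $x_n=1$ are quadratic and split-decomposable, and they differ by an affine function.
By uniqueness and the induction hypothesis, there is a constant $c$ with
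\[
c_0(b)+c_+(b)+c_-(b+1)=c=c_0(b)+c_+(b+1)+c_-(b)\qquad(1\le b<m).
\]
Hence $c_+(b)-c_-(b)$ does not depend on $b$.
The hyperplanes $t+x_n=b$ and $t+1-x_n=b$ meet in the cube, but only at points with $x_n=1/2$.
By (P1), we have $\min\{c_+(b),c_-(b)\}=0$.
Thus $c_+$ and $c_-$ are constant, and so is $c_0$.

On $\{0,1\}^n$, the sum of $|a\cdot x-b|$ over all admissible $b$ differs from $(a\cdot x)^2$ by an affine function.
Hence $f$ has the required form for a matrix $A$ with entries in $\{0,\pm1\}$, and every admissible hyperplane of every row of $A$ is the zero set of a split.

Let $B$ be a nonsingular $n\times n$ matrix formed from rows of $A$ and of the identity matrix, and let $\xi\in\R^n$ satisfy $B\xi\in\Z^n$.
After subtracting an integer vector, we may assume $\xi\in[0,1]^n$.
Each equation of the system $Bx=B\xi$ defines either the zero set of a split or a face of the cube.
By (P1), the system has a 0-1 solution, which must be $\xi$.
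Thus $B^{-1}$ is integral, and $\det B=\pm1$.
Therefore $A$ is totally unimodular.
\end{proof}

\begin{remark}
The last paragraph of the proof is the usual link between lattice dicings and unimodularity~\cite{ER}.
Positive definite forms $\sum_kc_k(a_k\cdot x)^2$ of this kind are called matroidal, and Mandelshtam~\cite{Mandelshtam} recently characterized them by the nonnegativity of their exponentially many conorms.
Our setting is different, in that the basis is fixed and the diagonal of the form cannot be observed on $\{0,1\}^n$.
\end{remark}

\end{document}
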